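# The size of exact linear formulations for hub location problems with single assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many inequalities are needed, when auxiliary variables are allowed, to describe the convex hull of a single assignment hub location problem on $n$ nodes. In the space of the four-index formulation, the answer is the number of feasible assignments, up to a factor polynomial in $n$. This follows from a general theorem: for every $F\subseteq\{0,1\}^d$ with at least two points, the convex hull of the matrices $vv^{\top}$, $v\in F$, needs $|F|/\mathrm{poly}(d)$ inequalities. An extension to integer vectors reaches the polyhedra of Labbé, Yaman and Gourdin, which have only $O(n^2)$ variables. For an explicit gravity traffic matrix and capacities that admit two nodes per hub but not three, they need $n^{n/2}$ inequalities, up to a factor $2^{O(n)}$. For another explicit matrix they need at least $n^{n/6}2^{-O(n)}$, under any capacities that admit all pairs of nodes. Without backbone variables, $n3^n$ inequalities always suffice.

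**Key words.** Hub location – Polyhedral analysis – Extended formulations – Quadratic 0-1 programming

## 1. Introduction

In a hub network with single assignment, some nodes are selected as hubs, and every other node sends and receives all of its traffic through one of them. One pays for opening the hubs, for attaching nodes to them, and for the traffic on the backbone that joins them. The backbone cost is quadratic in the assignment. When it is absent, the problem is known as concentrator location.

Most exact methods rest on a linearization. Skorin-Kapov et al. [15] use four-index variables, and Ernst and Krishnamoorthy [5] use three-index flows. Labbé, Yaman and Gourdin [11] keep only the assignments and the total traffic on each backbone arc. They introduce a quadratic capacity constraint, relate three hub location polyhedra to three concentrator location polytopes, and derive several families of cuts. Related polyhedral studies are [10] and [14].

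The natural goal of this line of work is a complete linear description, possibly with auxiliary variables. Such a description is expected to be exponential, but this leaves a wide range. A model with one variable per cluster of nodes has size $2^{O(n)}$, whereas the number of assignments is $2^{\Theta(n\log n)}$. We show that concentrator location lies at the lower end of this range and that hub location, in the worst case, lies at the upper end.

Our main theorem is not specific to hubs. It says that **for every set of 0-1 vectors, an exact linearization of all pairwise products is as large as the list of the vectors, up to a factor polynomial in the dimension**. This settles the four-index polytope for all capacities. It also gives the bound $n!/n^{O(1)}$ for the quadratic assignment polytope.

The polyhedra of [11] are projections of much smaller dimension, and the 0-1 statement does not carry over to them. However, under gravity traffic the backbone variables are pairwise products of integer hub loads. We therefore prove the theorem for integer vectors.

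Earlier lower bounds start from the factorization theorem of Yannakakis [16]. Fiorini et al. [6] used squares of affine functions to prove a $2^{\Omega(d)}$ bound for the correlation polytope, which is the case of the full cube. Kaibel and Weltge [9] obtained $1.5^d$, and Braun et al. [3] treated approximate formulations. Aurora and Tiwary [1] proved $2^{\Omega(n)}$ for the quadratic assignment polytope and several of its relaxations.

Göös et al. [7] gave explicit $d$-dimensional polytopes that need size $2^{\Omega(d/\log d)}$. The recent preprint [17] reaches exponents linear in the dimension, for instance for knapsack polytopes. Cygan et al. [4] rule out $2^{o(n\log n)}$ time for quadratic assignment under the exponential time hypothesis. Combining their reductions with such polyhedral bounds may well give $n^{cn}$ for hub location with some small $c>0$. We know of no published result that ties the size to the number of solutions for every feasible set.

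Section 2 fixes the model. Section 3 introduces its variants and treats concentrator location. Section 4 proves the general lower bound, and Section 5 applies it to hub location.

## 2. Problem definition and formulation

We use the model of [11]. Let $I=\{1,\dots,n\}$, $n\ge2$, be the set of nodes and let $A$ be the set of ordered pairs of distinct nodes. The traffic from $i$ to $m$ is $t_{im}\ge0$, with $t_{ii}=0$. Put $T_{im}=t_{im}+t_{mi}$. Node $i$ has a demand $a_i\ge\sum_mT_{im}$.

An *assignment* is a vector $x\in\{0,1\}^{I\times I}$ with

$$\sum_{j\in I}x_{ij}=1\quad\forall i\in I,\qquad x_{ij}\le x_{jj}\quad\forall (i,j)\in A.$$

Node $j$ is a hub if $x_{jj}=1$, and its *cluster* is $\{i:x_{ij}=1\}$. The traffic on arc $(j,l)\in A$ is

$$z_{jl}(x)=\sum_{i\in I}\sum_{m\in I}t_{im}x_{ij}x_{ml}.$$

Given assignment costs $C$ and routing costs $R\ge0$, one minimizes $Cx+Rz(x)$ over the assignments whose clusters respect the capacity.

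The *extension complexity* $\mathrm{xc}(P)$ of a polyhedron $P$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. Variables and equations are not counted. In particular, the extension complexity of a face of $P$ is at most $\mathrm{xc}(P)$.

We write $2^{\pm O(n)}$ for a factor between $2^{-O(n)}$ and $2^{O(n)}$.

## 3. Variants and their polyhedra

Let $M$ be the hub capacity. There are three variants, indexed by $Y\in\{U,L,Q\}$. In the uncapacitated variant $U$, every cluster is allowed. In the linear variant $L$ and the quadratic variant $Q$, a cluster $H$ must satisfy, respectively,

$$\sum_{i\in H}a_i\le M\qquad\text{and}\qquad\sum_{i\in H}a_i+\sum_{i\in H}\sum_{m\notin H}T_{im}\le M. \tag{1}$$

Both left hand sides are nondecreasing in $H$. As in [11], we assume throughout that every cluster of two nodes is allowed.

Let $F_Y$ be the set of feasible assignments. We consider four convex hulls:

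- the concentrator location polytope $P_Y=\mathrm{conv}\,F_Y$;
- the traffic polytope $\bar P_{YH}=\mathrm{conv}\{(x,z(x)):x\in F_Y\}$;
- the hub location polyhedron of [11], $P_{YH}=\mathrm{conv}\{(x,z):x\in F_Y,\ z\ge z(x)\}$;
- the four-index polytope $P^4_Y=\mathrm{conv}\{(x,X):x\in F_Y,\ X^{im}_{jl}=x_{ij}x_{ml}\ \ \forall (i,m)\in A,\ j,l\in I\}$.

Taking one multiplier per assignment describes each of the three polytopes with $|F_Y|\le n^n$ inequalities, and $P_{YH}$ with at most $n^2$ more. For concentrator location one can do much better, by the usual passage from dynamic programming to flows [12].

**Proposition 1.** *For every instance and every $Y\in\{U,L,Q\}$, $\mathrm{xc}(P_Y)\le n3^n$.*

*Proof.* Build an acyclic network on the states $(k,S)$, where $0\le k\le n$ and $S\subseteq I$. There is an arc from $(k-1,S)$ to $(k,S\cup H)$ whenever $H$ is disjoint from $S$ and is either empty or an allowed cluster containing $k$. The paths from $(0,\emptyset)$ to $(n,I)$ correspond to the feasible assignments, and $x$ is a linear function of the incidence vector of the path. The convex hull of the paths is given by flow conservation and one sign constraint per arc. There are at most $n3^n$ arcs. □

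## 4. A lower bound for quadratic problems

In this section $d$ and $q$ are positive integers, $pv$ denotes a scalar product, and

$$\Lambda=\mathrm{lcm}(1,\dots,q),\qquad B=6000\,d^4q^2\Lambda^3,\qquad D=d^2qB,\qquad\delta=\frac1{16d}.$$

We have $q\le\Lambda\le3^q$, the upper bound being due to Hanson [8]. No attempt is made to optimize constants.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $S\subseteq\{0,\dots,q\}^d$ with $|S|\ge2$, and let $P$ be a polyhedron containing points $\omega_v$, $v\in S$. Suppose that for every $(b,p)\in\mathbb Z\times\mathbb Z^d$ with $|b|\le2D$ and $\|p\|_1\le D$ there is an affine function $f_{b,p}$ such that*

$$f_{b,p}\ge-\delta\ \text{ on }P,\qquad f_{b,p}(\omega_v)=(pv-b)^2\quad\forall v\in S.$$

*Then $\mathrm{xc}(P)\ge|S|/(2d\Lambda)^c$.*

A formulation of $P$ decomposes the matrix $(pv-b)^2+\delta$ into rectangles. We show that a large rectangle with little weight on $b=pv$ has very little weight on $b=pv+\Lambda$. Large rectangles then cannot account for the entries at distance $\Lambda$, so many small ones are needed.

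Comparing the weights of rectangles on different slack levels is the method of Rothvoss [13]. Fixing a prefix on one side and a suffix on the other comes from direct sum arguments in communication complexity, such as [2]. The orthogonality estimate is in the style of Lindsey's lemma and the large sieve. The sharp bound comes from letting the splitting point depend on the entry.

### 4.1. Random Inequalities

For $\theta\in\mathbb R/\mathbb Z$, let $\|\theta\|$ be the distance to the nearest integer and let $e(\theta)=e^{2\pi i\theta}$. The function $\varphi(\theta)=\max\{0,1-B\|\theta\|\}$ has Fourier coefficients

$$\gamma(0)=\frac1B,\qquad\gamma(j)=\frac{B\sin^2(\pi j/B)}{\pi^2j^2}\quad(j\ne0).$$

They are nonnegative and sum to $\varphi(0)=1$. Thus $\gamma$ is a probability distribution on $\mathbb Z$ with $\sum_j\gamma(j)e(j\theta)=\varphi(\theta)$.

Let $\mu$ be the distribution of $(b,p)$ in which $p_1,\dots,p_d$ have law $\gamma$, the integer $b$ is uniform on $[-2D,2D]$, and all $d+1$ variables are independent. Since $\Pr[|p_i|>dB]\le2/(\pi^2d)$,

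$$\Pr[\|p\|_\infty\le dB]\ge1/2. \tag{2}$$

Call $\theta$ *minor* if $\|\Lambda\theta\|\ge\Lambda/B$.

**Lemma 1.** *Let $\theta$ be minor and let $p$ consist of $k$ independent variables with law $\gamma$. Then the functions $p\mapsto e(\theta\,pv)$, $v\in\{0,\dots,q\}^k$, are orthonormal.*

*Proof.* The functions for $u$ and $v$ have inner product $\prod_i\varphi(\theta(u_i-v_i))$. If $j=|u_i-v_i|\ne0$, then $j$ divides $\Lambda$. Hence $\Lambda/B\le\|\Lambda\theta\|\le\Lambda\|j\theta\|$, and $\varphi(j\theta)=0$. □

For a summable function $\alpha$ on $\mathbb Z$, put

$$\hat\alpha(\theta)=\sum_s\alpha(s)e(s\theta),\qquad[\alpha]=\Big(\int_{\theta\text{ minor}}|\hat\alpha(\theta)|^2\,d\theta\Big)^{1/2}.$$

Let $\varepsilon=56(\Lambda/B)^{5/2}$, which is less than 1.

**Lemma 2.** *If $\alpha$ and $\beta$ are nonnegative and summable, then*

$$\sum_s\alpha(s)\beta(s+\Lambda)\le8\sum_s\alpha(s)\beta(s)+4\big(\varepsilon\|\alpha\|_1+4[\alpha]\big)\big(\varepsilon\|\beta\|_1+4[\beta]\big).$$

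*Proof.* Write $\Delta\alpha(s)=\alpha(s-\Lambda)-2\alpha(s)+\alpha(s+\Lambda)$. We bound each term $\alpha(s)\beta(s+\Lambda)$.

Case 1: $\alpha(s+\Lambda)\ge\alpha(s)/4$. The term is at most $4\alpha(s+\Lambda)\beta(s+\Lambda)$.

Case 2: $\beta(s)\ge\beta(s+\Lambda)/4$. The term is at most $4\alpha(s)\beta(s)$.

Case 3: neither holds. By nonnegativity, $\Delta\alpha(s+\Lambda)\ge\alpha(s)/2$ and $\Delta\beta(s)\ge\beta(s+\Lambda)/2$. The term is at most $4\Delta\alpha(s+\Lambda)\Delta\beta(s)$.

Summing over $s$ and applying the Cauchy–Schwarz inequality gives the bound

$$8\sum_s\alpha(s)\beta(s)+4\|\Delta\alpha\|_2\|\Delta\beta\|_2.$$

The transform of $\Delta\alpha$ is $-4\sin^2(\pi\Lambda\theta)\hat\alpha(\theta)$. The frequencies that are not minor have measure $2\Lambda/B$, and on them this transform has modulus at most $4\pi^2(\Lambda/B)^2\|\alpha\|_1$. On the minor ones its modulus is at most $4|\hat\alpha|$. As $4\sqrt2\pi^2<56$, Parseval's identity gives $\|\Delta\alpha\|_2\le\varepsilon\|\alpha\|_1+4[\alpha]$. The same holds for $\beta$. □

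### 4.2. Rectangles

Let $\mathcal A\subseteq\{0,\dots,q\}^d$ and let $\mathcal B$ be a set of pairs $(b,p)$. The *volume* of the rectangle $\mathcal A\times\mathcal B$ is $V=|\mathcal A|\,\mu(\mathcal B)$. Its weight at level $\sigma$ is

$$h_\sigma(\mathcal A,\mathcal B)=\sum_{v\in\mathcal A}\mu\{(b,p)\in\mathcal B:b=pv+\sigma\}.$$

Define

$$\eta=\frac1{400D^3},\qquad J=\frac{3d(q+2)}\eta,\qquad K=\Big(\frac{660\,d^2qJ}\eta\Big)^4.$$

**Proposition 2.** *Every rectangle satisfies $h_\Lambda\le8d\,h_0+\eta V+K$.*

*Proof.* Since $h_\Lambda\le V$, we may assume that $V>K>1$.

For $0\le k\le d$, split $v=(v',v'')$ and $p=(p',p'')$ after coordinate $k$. Define

$$g_k(v')=|\{v'':(v',v'')\in\mathcal A\}|,\qquad m_k(p'')=\Pr_{b,p'}[(b,p',p'')\in\mathcal B].$$

We also regard these as functions of $v$ and of $(b,p)$. They satisfy $\sum_{v'}g_k(v')=|\mathcal A|$ and $\mathbb E\,m_k=\mu(\mathcal B)$.

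*Step 1: choosing the splitting point.* Call $v\in\mathcal A$ *regular* if $g_{k-1}\le Jg_k$ at $v$ for $k=1,\dots,d$. A prefix of length $k-1$ has at most $q+1$ extensions by one coordinate. So at most $(q+1)|\mathcal A|/J$ points fail the condition for a given $k$.

Call $(b,p)\in\mathcal B$ *regular* if $m_k\le Jm_{k-1}$ at $(b,p)$ for $k=1,\dots,d$. Failure for a given $k$ depends only on $p_k,\dots,p_d$. The part of $\mathcal B$ where it occurs therefore has measure

$$\mathbb E\big[m_{k-1}\mathbf 1\{m_{k-1}<m_k/J\}\big]\le\mu(\mathcal B)/J.$$

Hence the entries with an irregular row or column contribute at most $d(q+2)V/J=\eta V/3$ to $h_\Lambda$.

For an entry with regular row and column, consider $\rho_k=|\mathcal A|\,m_k/g_k$. We have $\rho_0\le1$, $\rho_d=V$ and $\rho_k\le J^2\rho_{k-1}$. So some $k\ge1$ satisfies $\sqrt V\le\rho_k\le J^2\sqrt V$. Let $G$ be the power of two with $G\le g_k<2G$, and put $u=\sqrt V\,G/|\mathcal A|$. Then the entry lies in the rectangle $\mathcal A_{k,G}\times\mathcal B_{k,G}$, where

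$$\mathcal A_{k,G}=\{v\in\mathcal A:G\le g_k<2G\},\qquad\mathcal B_{k,G}=\{(b,p)\in\mathcal B:u\le m_k\le2J^2u\}.$$

As $1\le G\le(q+1)^d\le2^{qd}$, there are at most $2d^2q$ pairs $(k,G)$.

*Step 2: one splitting point.* Fix $(k,G)$, and denote the weights of $\mathcal A_{k,G}\times\mathcal B_{k,G}$ by $h'_\sigma$. We claim that

$$h'_\Lambda\le8h'_0+4\varepsilon^2V+110JV^{3/4}. \tag{3}$$

Write $\sum'$ for the sum over the prefixes $v'$ with $G\le g_k(v')<2G$. Write $\mathbb E'$ for the expectation over $p''$, with the integrand set to zero unless $u\le m_k(p'')\le2J^2u$. For given $v'$ and $p''$, define

$$\alpha(s)=|\{v'':(v',v'')\in\mathcal A,\ p''v''=s\}|,$$

$$\beta(s)=\Pr_{b,p'}[(b,p',p'')\in\mathcal B,\ b-p'v'=s].$$

Then $\|\alpha\|_1=g_k$, $\|\beta\|_1=m_k$ and

$$h'_\sigma={\sum}'\,\mathbb E'\sum_s\alpha(s)\beta(s+\sigma). \tag{4}$$

Let $\theta$ be minor. For fixed $v'$, Lemma 1 shows that $\hat\alpha(\theta)$ is a sum of $g_k$ orthonormal functions of $p''$. For fixed $p''$,

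$$\hat\beta(\theta)=\mathbb E_{b,p'}\big[\mathbf 1_{\mathcal B}(b,p',p'')\,e(\theta b)\,e(-\theta p'v')\big].$$

As $v'$ varies, these numbers are the inner products of one function, of squared norm $m_k$, with an orthonormal system. Using Bessel's inequality in the second case, and integrating over the minor $\theta$ in both, we get

$$\mathbb E_{p''}[\alpha]^2\le g_k\quad\text{for every }v',\qquad\sum_{v'}[\beta]^2\le m_k\quad\text{for every }p''. \tag{5}$$

Clearly ${\sum}'\,\mathbb E'\,g_km_k\le V$. The Cauchy–Schwarz inequality and (5) give three further estimates:

$${\sum}'\,\mathbb E'\,[\alpha]\,m_k\le\Big({\sum}'\sqrt{g_k}\Big)\big(\mathbb E'm_k^2\big)^{1/2}\le\frac{|\mathcal A|}{\sqrt G}\sqrt{2J^2u\,\mu(\mathcal B)}=\sqrt2\,JV^{3/4},$$

$${\sum}'\,\mathbb E'\,g_k\,[\beta]\le\Big({\sum}'g_k^2\Big)^{1/2}\,\mathbb E'\sqrt{m_k}\le\sqrt{2G|\mathcal A|}\,\frac{\mu(\mathcal B)}{\sqrt u}=\sqrt2\,V^{3/4},$$

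$${\sum}'\,\mathbb E'\,[\alpha][\beta]\le\sqrt{|\mathcal A|\,\mu(\mathcal B)}=V^{1/2}.$$

Applying Lemma 2 inside (4) now yields

$$h'_\Lambda\le8h'_0+4\big(\varepsilon^2V+4\sqrt2\,\varepsilon(J+1)V^{3/4}+16V^{1/2}\big).$$

This implies (3), because $\varepsilon\le1\le J$ and $V\ge1$.

*Step 3: summation.* For fixed $k$ the sets $\mathcal A_{k,G}$ are disjoint. The weights $h'_0$ therefore add up to at most $d\,h_0$ over all pairs $(k,G)$. By Step 1 and (3),

$$h_\Lambda\le8d\,h_0+\frac{\eta V}3+8d^2q\,\varepsilon^2V+220\,d^2qJV^{3/4}.$$

The last term is at most $\eta V/3$, since $V>K$. So is the preceding one, since

$$\frac{8d^2q\,\varepsilon^2}{\eta/3}=\frac{1200\cdot8\cdot56^2\,d^8q^4\Lambda^5}{B^2}<1.$$

This proves the proposition. □

### 4.3. From Rectangles to Formulations

*Proof of Theorem 1.* Let $r=\mathrm{xc}(P)$. Since $|S|\ge2$, some $f_{b,p}$ is nonconstant and bounded below on $P$, so $r\ge1$.

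Consider the matrix $\Phi$ with rows $v\in S$, columns $(b,p)$ satisfying $|b|\le2D$ and $\|p\|_\infty\le dB$, and entries $(pv-b)^2+\delta$. In these columns $\|p\|_1\le D$ and $|pv|\le D$. All entries are thus at most $10D^2$.

Lift each $\omega_v$ to a solution of a system with $r$ inequalities that describes $P$. By Farkas' lemma, on the solutions of this system $f_{b,p}+\delta$ is a nonnegative combination of the $r$ slacks and the constant 1. So $\Phi$ is a sum of $r+1$ nonnegative matrices of rank at most one, as in [16].

Each summand can be written as $\lambda\,y\tilde y^{\top}$, with $0\le\lambda\le10D^2$ and with $y,\tilde y$ having entries in $[0,1]$. The matrix $y\tilde y^\top$ is the average of the indicator matrices of the rectangles $\{y>s\}\times\{\tilde y>\tilde s\}$ over $(s,\tilde s)\in[0,1]^2$. Consequently

$$\Phi=\sum_{\mathcal R}\lambda_{\mathcal R}\mathbf 1_{\mathcal R},\qquad\lambda_{\mathcal R}\ge0,\qquad\sum_{\mathcal R}\lambda_{\mathcal R}\le10D^2(r+1),$$

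where $\mathcal R$ ranges over rectangles.

Let $\tau=\Pr[\|p\|_\infty\le dB]/(4D+1)$. By (2), $\tau\ge1/(10D)$. When $\|p\|_\infty\le dB$, both $pv$ and $pv+\Lambda$ lie in $[-2D,2D]$. Summing the entries of $\Phi$, weighted by $\mu$, over level $\Lambda$, over level $0$ and over the whole matrix gives

$$\sum_{\mathcal R}\lambda_{\mathcal R}h_\Lambda(\mathcal R)=|S|\tau(\Lambda^2+\delta),\qquad\sum_{\mathcal R}\lambda_{\mathcal R}h_0(\mathcal R)=|S|\tau\delta,\qquad\sum_{\mathcal R}\lambda_{\mathcal R}V(\mathcal R)\le10D^2|S|.$$

Since $8d\delta=1/2$, Proposition 2 implies

$$\frac{|S|}{20D}\le\sum_{\mathcal R}\lambda_{\mathcal R}\big(h_\Lambda(\mathcal R)-8d\,h_0(\mathcal R)\big)\le\frac{|S|}{40D}+10D^2(r+1)K.$$

Hence $2r\ge r+1\ge\eta|S|/K$. Finally, $K/\eta$ is a fixed polynomial in $d$, $q$ and $\Lambda$, and $q\le\Lambda$. □

For $F\subseteq\{0,1\}^d$, let $\mathcal Q(F)=\mathrm{conv}\{vv^\top:v\in F\}$.

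**Corollary 1.** *For every $F\subseteq\{0,1\}^d$ with $|F|\ge2$,*

$$|F|/(2d)^c\le\mathrm{xc}(\mathcal Q(F))\le|F|.$$

*The lower bound also holds for every polyhedron $P\supseteq\mathcal Q(F)$ of symmetric matrices that has one of the following properties:*

1. *every $Z\in P$ satisfies the semidefinite constraint $Z\succeq\mathrm{diag}(Z)\,\mathrm{diag}(Z)^\top$;*
2. *every $Z\in P$ is within $\ell_\infty$ distance $10^{-10}d^{-13}$ of $\mathcal Q(F)$.*

*Proof.* The upper bound is enumeration. For the lower bounds, take $q=\Lambda=1$, $\omega_v=vv^\top$ and

$$f_{b,p}(Z)=p^\top Zp-2b\sum_ip_iZ_{ii}+b^2.$$

This function is nonnegative on $\mathcal Q(F)$, and it is nonnegative on $P$ under property 1. Its linear part has $\ell_1$ norm at most $5D^2$, where $D=6000d^6$. Under property 2 it is therefore at least $-5D^2\cdot10^{-10}d^{-13}\ge-\delta$ on $P$. Theorem 1 applies in each case. □

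For example, permutation matrices give extension complexity $n!/n^{O(1)}$ for the quadratic assignment polytope. Spanning trees of $K_n$ give $n^{n-O(1)}$ for the quadratic spanning tree polytope.

## 5. The size of hub location formulations

### 5.1. The Four-Index Polytope

**Theorem 2.** *For every instance and every $Y\in\{U,L,Q\}$,*

$$|F_Y|/(2n^2)^c\le\mathrm{xc}(P^4_Y)\le|F_Y|.$$

*Proof.* On an assignment, $x_{ij}x_{il}$ equals $x_{ij}$ if $j=l$ and is zero otherwise. All other products of two coordinates of $x$ are coordinates of $X$. So $P^4_Y$ is linearly isomorphic to $\mathcal Q(F_Y)$, and Corollary 1 applies with $d=n^2$. □

Without capacities, $|F_U|=\sum_k\binom nkk^{n-k}=n^{n-o(n)}$. The proof does not use the form of the constraints. It remains valid with a prescribed number of hubs, with hub-dependent capacities, or after any branching decisions, provided that two assignments remain feasible.

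### 5.2. Gravity Traffic

We turn to the variables $(x,z)$. In the gravity model without distance decay, node $i$ has a positive integer population $w_i$, and $t_{im}=w_iw_m$ for $i\ne m$. Put $W=\sum_iw_i$. The *load vector* $\nu=\nu(x)$ of an assignment is given by $\nu_j=\sum_iw_ix_{ij}$. It satisfies

$$\sum_j\nu_j=W,\qquad z_{jl}(x)=\nu_j\nu_l\quad\forall(j,l)\in A. \tag{6}$$

Let $N_Y$ be the number of distinct load vectors of the assignments in $F_Y$. One can solve the problem by listing these vectors and solving a concentrator location problem with prescribed loads for each. The next theorem gives conditions under which no formulation improves on this by more than a factor $2^{O(n)}$.

**Theorem 3.** *Fix $\kappa>0$. Consider any instance with gravity traffic and $W\le\kappa n^2$, and any $Y\in\{U,L,Q\}$. With constants depending only on $\kappa$:*

1. *$\mathrm{xc}(\bar P_{YH})=N_Y\,2^{\pm O(n)}$.*
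2. *If no cluster of three nodes is allowed, then also $\mathrm{xc}(P_{YH})=N_Y\,2^{\pm O(n)}$.*

*Proof.* For each load vector $\nu$, take a copy of the network of Proposition 1 in which the set $H$ added at stage $k$ must have population $\nu_k$. Merge the sources of the copies, and merge their sinks. By (6), $z(x)$ is constant on each copy, so it is a linear function of the flow. This describes $\bar P_{YH}$ with at most $N_Yn3^n$ inequalities, and $P_{YH}$ with at most $n^2$ more.

For the lower bounds, note that $(\lfloor\nu_j/n\rfloor)_{j\in I}$ is a nonnegative integer vector with sum at most $\kappa n$. It takes at most $2^{(\kappa+1)n}$ values. Some integer translate of $\{0,\dots,n-1\}^n$ thus contains at least $N_Y2^{-(\kappa+1)n}$ load vectors. If it contains only one, the lower bounds are trivial. Otherwise we apply Theorem 1 to these vectors, with $d=n$ and $q=n-1$. The translation only shifts $b$, and $(2d\Lambda)^c=2^{O(n)}$.

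It remains to find, for every integer $(b,p)$, an affine function that is nonnegative on the polyhedron and equals $(p\nu-b)^2$ at every point $(x,z(x))$.

For part 1, (6) gives $\nu_j^2=W\nu_j-\sum_{l\ne j}z_{jl}(x)$. So every quadratic polynomial in $\nu$ agrees with an affine function of $(x,z)$ at the points $(x,z(x))$. The function obtained from $(p\nu-b)^2$ is nonnegative at these points, and hence on $\bar P_{YH}$.

For part 2, the coefficients of $z$ must in addition be nonnegative. Each hub now serves at most one other node, so on $F_Y$ the square $\nu_j^2$ equals the linear function

$$\psi_j(x)=w_j^2x_{jj}+\sum_{i\ne j}(w_i^2+2w_iw_j)x_{ij}.$$

Let $\Gamma=3\max_jp_j^2$ and

$$f_{b,p}(x,z)=\sum_{(j,l)\in A}(p_jp_l+\Gamma)z_{jl}+\sum_{j\in I}(p_j^2+\Gamma)\psi_j(x)-\Gamma W^2-2b\,p\nu(x)+b^2. \tag{7}$$

At $(x,z(x))$, the terms containing $\Gamma$ cancel by (6), leaving $(p\nu-b)^2$. The coefficients of $z$ are nonnegative, so $f_{b,p}\ge0$ on $P_{YH}$. □

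The coefficients of $z$ in (7) are symmetric and lie between $2\Gamma/3$ and $4\Gamma/3$, so they satisfy the triangle inequality. The lower bound in part 2 therefore holds for every linear relaxation that returns the true optimum for all assignment costs and all symmetric routing costs obeying the triangle inequality.

**Corollary 2.** *Let $n\ge11$, $w_i=4n+i$, $t_{im}=w_iw_m$ for $i\ne m$, and $a_i=\sum_mT_{im}$. Take $M=2\max_ia_i$ for $Y=L$ and $M=4\max_ia_i$ for $Y=Q$. In both cases,*

$$\mathrm{xc}(P_Y)=2^{\Theta(n)},\qquad\mathrm{xc}(P_{YH})=n^{n/2}\,2^{\pm O(n)}=|F_Y|\,2^{\pm O(n)}.$$

*Proof.* From $a_i=2w_i(W-w_i)$ we get $a_{\max}\le\frac54a_{\min}$ and $a_{\min}\ge32n^2(n-1)>300n^2$.

For $Y=L$, all pairs fit, while a triple has demand at least $3a_{\min}>M$. For $Y=Q$, the left hand side of (1) equals $2\sum_{i\in H}a_i-2\sum_{\{i,m\}\subseteq H}T_{im}$, so all pairs fit. Since $T_{im}\le50n^2$, its value on a triple is at least $6a_{\min}-300n^2>5a_{\min}\ge M$. In both cases, the allowed clusters are exactly those with at most two nodes.

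At most $n/2$ nodes are then not hubs, so $|F_Y|\le2^nn^{n/2}$. Assigning $\lfloor n/2\rfloor$ fixed nodes bijectively to $\lfloor n/2\rfloor$ fixed hubs produces distinct load vectors. Thus

$$\lfloor n/2\rfloor!\le N_Y\le|F_Y|\le2^nn^{n/2},$$

and Theorem 3 applies with $\kappa=5$.

The map $x\mapsto(x_{ij}+x_{ji})_{i<j}$ sends $P_Y$ onto the matching polytope of $K_n$, whose extension complexity is $2^{\Omega(n)}$ by [13]. Proposition 1 gives the upper bound for $P_Y$. □

### 5.3. Arbitrary Capacities

When large clusters are allowed, the argument for (7) is no longer available. We recover the squares of the loads by using three copies of one assignment, at some cost in the exponent.

**Theorem 4.** *For every $n\ge12$ there is an explicit integer traffic matrix, with entries at most $n^2$, such that*

$$\mathrm{xc}(P_{YH})\ge n^{n/6}\,2^{-O(n)}$$

*for every $Y\in\{U,L,Q\}$ and all demands and capacities that allow every cluster of two nodes.*

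*Proof.* Let $k=\lfloor n/6\rfloor$. For $g=1,2,3$, choose nodes $u^g_1,\dots,u^g_k$, called terminals, and $s^g_1,\dots,s^g_k$, called sites, all distinct. Send one unit from $u^1_i$ to $u^2_i$, one unit from $u^2_i$ to $u^3_i$, and $i\cdot m$ units from $u^1_i$ to $u^3_m$, for all $i,m\le k$. There is no other traffic.

Consider the face of $P_{YH}$ on which the following nonnegative variables vanish:

- the variables assigning a terminal of group $g$ to a node that is not a site of group $g$;
- the traffic variables on the arcs $(s^1_j,s^2_l)$ and $(s^2_j,s^3_l)$ with $j\ne l$.

At a feasible solution in this face there is a single map $\pi$ such that $u^g_i$ is assigned to $s^g_{\pi(i)}$ for all $g$ and $i$. Put $\nu_j=\sum_{i:\pi(i)=j}i$, which is a linear function of $x$. Let $\zeta_{jl}$ denote the traffic variable on $(s^1_j,s^3_l)$. Then $\zeta_{jl}\ge\nu_j\nu_l$ for all $j$ and $l$, including $j=l$.

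It follows that $\sum_{j,l}\zeta_{jl}\ge(1+\dots+k)^2$ is valid on the face. Equality defines a smaller face $P$, at whose feasible solutions $\zeta_{jl}=\nu_j\nu_l$. Every point of $P$ is a convex combination of such solutions. Hence

$$f_{b,p}=\sum_{j,l}p_jp_l\zeta_{jl}-2b\,p\nu+b^2$$

is nonnegative on $P$, and it equals $(p\nu-b)^2$ at these solutions.

If $\pi$ is a bijection and every node other than a terminal is a hub, all clusters have at most two nodes and the solution is feasible. So all $k!$ permutations of $(1,\dots,k)$ occur as vectors $\nu$ on $P$. Theorem 1, with $d=q=k$, gives

$$\mathrm{xc}(P_{YH})\ge\mathrm{xc}(P)\ge\frac{k!}{(2k\,3^k)^c}\ge n^{n/6}\,2^{-O(n)}.\qquad\square$$

In the worst case, each of the three hub location polyhedra of [11] therefore has extension complexity $2^{\Theta(n\log n)}$. By comparison, all facets inherited from concentrator location, together with all inequalities projected from the four-index relaxation, can be imposed with $n3^n+O(n^4)$ inequalities. Neither these families nor any cluster-based model of size $2^{O(n)}$ can give a complete description.

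These bounds concern a single linear formulation that serves all cost vectors. They do not bound the work of a branch and cut algorithm on one given objective. We leave open the best constant in the exponent for $P_{UH}$, which we have only placed between $1/6$ and $1$. We also do not know whether the factor $\Lambda$ in Theorem 1 can be replaced by a polynomial in $q$.
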